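# The resolution limit for the convex support of an electromagnetic source from multi-frequency sparse far field data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately the support of an electromagnetic source can be found from noise-free multi-frequency far field patterns at $N$ observation directions. The support is a convex subset of the unit ball. On it, the current is a measurable amplitude between $1$ and $\Lambda$ times a polarization vector from a fixed bounded, relatively open convex set that stays away from zero. We measure the ambiguity by the largest Hausdorff distance between two supports with the same data.

If $\Lambda$ is unrestricted, the ambiguity is exactly $\tan\alpha$. Here $\alpha$, assumed to be at most $\pi/4$, is the covering radius of those observation directions in which the currents satisfy a positivity condition. The known reconstruction by strips is then optimal.

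For bounded $\Lambda$, suppose that the polarization is fixed or stays away from linear polarization. If $\Lambda$ exceeds an absolute constant, the best $N$ directions leave an ambiguity of order $\min\{N^{-1/2},(\log\Lambda)^2/N\}$. If $\Lambda\to\infty$ and $\log\Lambda=o(N^{1/4})$, the optimal ambiguity is $(1+o(1))(\log\Lambda)^2/(4N)$, and every generic set of directions attains it. The lower bounds hold for all sets of directions, and also for phaseless data with any reference dipoles. An example shows that the assumption on the polarization cannot be dropped.

**Keywords:** Electromagnetic source, sparse far field data, resolution limit, lower bound, Radon transform, Bessel polynomials.

**AMS subject classifications:** 35R30, 78A46, 44A12, 52A15

## 1. Introduction

Locating a current from the field it radiates is a basic task in antenna diagnostics and medical imaging. Non-radiating currents rule out uniqueness at one frequency [1], so one usually measures over a frequency band. Receivers are harder to add than frequencies, and the far field is often known at only finitely many directions.

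For such sparse data, the central result is that one direction determines, under a positivity condition, the narrowest strip that is perpendicular to it and contains the source. For acoustic waves this goes back to Sylvester and Kelly [17], and reconstruction methods were given in [2, 7]. Ji and Liu [8] proved the result for the Maxwell equations, with phased and with phaseless data, and imaged the support by superposing the strips. Sun and Guo [16] recently extended the approach to time-dependent currents. These works leave open whether the data say more about the support than the strips do, and how much more.

Closely related questions have been studied in tomography.

- Logan [11] and Louis [12] analysed the functions whose Radon transform vanishes in finitely many directions, known as ghosts.
- Distances between probability laws with equal or nearby projections are estimated in [5, 9]. They are measured after smoothing or in the Wasserstein metric, and so do not control supports.
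- Planar convex sets are recovered from the moments of their indicator functions in [6, 10]. There the density is known.

We know of no sharp bound for the support when the amplitude is unknown.

We give such bounds for convex supports in the unit ball. The current takes its values in a convex cone, and its amplitude is any measurable function between $1$ and a contrast $\Lambda$. Let $\mathcal E(\Theta,\Lambda)$ be the largest Hausdorff distance between two supports whose far fields agree exactly at the directions in $\Theta$.

Without a bound on the contrast, we compute this quantity for every finite $\Theta$ whose usable directions have covering radius at most $\pi/4$. It equals the ambiguity left by the strips, which is at best of order $N^{-1/2}$. In this sense the result of [8] cannot be improved.

With a bound on the contrast the answer changes. Suppose that the polarization is fixed, as in the experiments of [8], or stays away from linear polarization. We prove that

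$$
\inf_{\#\Theta=N}\mathcal E(\Theta,\Lambda)\asymp\min\Big\{\frac1{\sqrt N},\ \frac{(\log\Lambda)^2}{N}\Big\},\qquad \Lambda\ge\Lambda_0, \tag{1.1}
$$

where $\Lambda_0$ is an absolute constant, and that

$$
\inf_{\#\Theta=N}\mathcal E(\Theta,\Lambda)=(1+o(1))\,\frac{(\log\Lambda)^2}{4N}\qquad\text{if }\Lambda\to\infty,\ \ \log\Lambda=o(N^{1/4}). \tag{1.2}
$$

At a fixed contrast $\Lambda\ge\Lambda_0$, accuracy $\delta$ therefore takes about $\delta^{-1}$ directions, while the strips need about $\delta^{-2}$. The strips have the optimal order precisely when $\log\Lambda\gtrsim N^{1/4}$.

The upper bound tests moments against Chebyshev-type polynomials, which is a familiar device; compare [6, 15]. The main work is the lower bound. For arbitrary directions we need a ghost that is at least $1$ on a cap at the edge of its convex support and is as small as possible elsewhere. A classical ghost in a very large ball is positive on a suitable cap, but its support is far too large. We reproduce it exactly on that cap by superposing translates of a ghost in the unit ball. The weights solve a Volterra equation governed by Bessel polynomials, and their size matches the Chebyshev growth in the upper bound. To our knowledge this construction is new.

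Section 2 sets up two inverse problems. Section 3 solves the one with unrestricted contrast. Sections 4 and 5 prove the upper and lower bounds for bounded contrast. Section 6 gives examples and treats phaseless data.

## 2. Electromagnetic source problems with sparse data

Vectors are printed in bold, and the product $\mathbf a\cdot\mathbf b$ on $\mathbb C^3$ is bilinear. We write $\mathbf x=(\mathbf x',x_3)$ and $\mathbf e_3=(0,0,1)^{\rm T}$. The open ball of radius $r$ about the origin is $B_r$, with $B=B_1$ and $\mathbb S^2=\partial B$. The letters $C$ and $c$ denote positive absolute constants, and subscripts indicate dependence on parameters.

A compactly supported, frequency-independent current $\mathbf J\in L^\infty(\mathbb R^3)^3$ generates the radiating solution of

$$
\operatorname{curl}\mathbf E-i\omega\mu\mathbf H=0,\qquad \operatorname{curl}\mathbf H+i\omega\epsilon\mathbf E=\mathbf J ,
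$$

where $\epsilon,\mu>0$ are constant. With $k=\omega\sqrt{\epsilon\mu}$, its electric far field pattern is (see [8])

$$
\mathbf E^\infty(\boldsymbol\theta,k;\mathbf J)=i\omega\mu\,(\mathbb I-\boldsymbol\theta\boldsymbol\theta^{\rm T})\,\widehat{\mathbf J}(k\boldsymbol\theta),\qquad \widehat{\mathbf J}(\boldsymbol\xi)=\int e^{-i\boldsymbol\xi\cdot\mathbf x}\,\mathbf J(\mathbf x)\,d\mathbf x .
$$

The data are its values for $k$ in a band $(k_{\min},k_{\max})$ and $\boldsymbol\theta$ in a finite set $\Theta\subset\mathbb S^2$. By analyticity in $k$, two currents $\mathbf J$ and $\mathbf J'$ have the same data if and only if $\mathbf W=\mathbf J'-\mathbf J$ satisfies

$$
\widehat{\mathbf W}(k\boldsymbol\theta)\in\mathbb C\boldsymbol\theta\qquad\text{for all }k\in\mathbb R,\ \boldsymbol\theta\in\Theta. \tag{2.1}
$$

This condition is preserved when $\mathbf W$ is translated or dilated. It also shows that opposite directions give the same information. We therefore assume that $\Theta$ consists of $N\ge1$ pairwise non-parallel vectors.

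Fix a set $V\subset\mathbb C^3$ of polarization vectors. Throughout, $V$ is nonempty, bounded, convex and open in its real affine hull, and $0\notin\overline V$. A single nonzero vector is allowed. For $\Lambda\ge1$, the class $\mathcal S(\Lambda)$ consists of the currents that vanish outside some nonempty open convex set $D\subset B$ and satisfy

$$
\mathbf J(\mathbf x)\in\{t\mathbf v:\ 1\le t\le\Lambda,\ \mathbf v\in V\}\qquad\text{for a.e. }\mathbf x\in D .
$$

We call $D$ the support of $\mathbf J$, and we put $\mathcal S(\infty)=\bigcup_\Lambda\mathcal S(\Lambda)$.

The support function $h_D(\boldsymbol\xi)=\sup_{\mathbf x\in D}\boldsymbol\xi\cdot\mathbf x$ is sublinear and $1$-Lipschitz. The Hausdorff distance of convex sets is $d_H(D,D')=\max_{\mathbb S^2}|h_D-h_{D'}|$. Define

$$
\mathcal E(\Theta,\Lambda):=\sup\{d_H(D,D'):\ \mathbf J,\mathbf J'\in\mathcal S(\Lambda)\text{ have the same data on }\Theta\}.
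$$

Every reconstruction method has worst-case error at least $\mathcal E/2$. A method that returns any admissible current fitting the data has error at most $\mathcal E$.

We call a direction $\boldsymbol\theta$ *visible* if $V\cap\mathbb C\boldsymbol\theta=\emptyset$. A relatively open convex set that misses a subspace lies strictly on one side of some hyperplane through that subspace [14, Theorem 11.2]. Hence $\boldsymbol\theta$ is visible exactly when some $\mathbf e\in\mathbb C^3$ satisfies

$$
\mathbf e\cdot\boldsymbol\theta=0,\qquad \operatorname{Re}(\mathbf e\cdot\mathbf v)>0\quad\text{for all }\mathbf v\in V. \tag{2.2}
$$

This is a version of the positivity condition in [8, Remark 3.2]. The strip theorem [8, Theorem 3.1] takes the following form.

**Lemma 2.1.** *If $\mathbf J,\mathbf J'\in\mathcal S(\infty)$ have the same data and $\boldsymbol\theta\in\Theta$ is visible, then $h_D(\pm\boldsymbol\theta)=h_{D'}(\pm\boldsymbol\theta)$.*

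*Proof.* Take $\mathbf e$ from (2.2). By (2.1), $\mathbf e\cdot\widehat{\mathbf W}(k\boldsymbol\theta)=0$ for all $k$. So $\operatorname{Re}(\mathbf e\cdot\mathbf J)$ and $\operatorname{Re}(\mathbf e\cdot\mathbf J')$ have equal integrals over almost every plane $\boldsymbol\theta\cdot\mathbf x=t$. Up to null sets, these integrals are positive exactly on the intervals $\boldsymbol\theta\cdot D$ and $\boldsymbol\theta\cdot D'$, respectively. ∎

This leads to our first question.

- **IP1:** *If the contrast is unrestricted, do the data locate the support more accurately than the strips?*

For bounded contrast we need a uniform version of (2.2). We call $V$ *regular* if there is $\gamma>0$ such that, for every $\boldsymbol\theta$ in a dense subset of $\mathbb S^2$, some $\mathbf e\in\mathbb C^3$ satisfies

$$
\mathbf e\cdot\boldsymbol\theta=0,\qquad \gamma\le\operatorname{Re}(\mathbf e\cdot\mathbf v)\le1\quad\text{for all }\mathbf v\in V. \tag{2.3}
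$$

A vector is *linearly polarized* if it is a complex multiple of a real vector.

**Lemma 2.2.** *The set $V$ is regular if it consists of one vector, or if $\overline V$ contains no linearly polarized vector.*

*Proof.* If $V=\{\mathbf p\}$ and $\mathbf p\notin\mathbb C\boldsymbol\theta$, we can solve $\mathbf e\cdot\boldsymbol\theta=0$, $\mathbf e\cdot\mathbf p=1$. This covers all but at most two directions.

In the second case, the compact convex set $\overline V$ is strictly separated from each subspace $\mathbb C\boldsymbol\theta_0$. This gives $\mathbf e$ with $\mathbf e\cdot\boldsymbol\theta_0=0$ and $\min_{\overline V}\operatorname{Re}(\mathbf e\cdot\mathbf v)>0$. The vector $\mathbf e-(\mathbf e\cdot\boldsymbol\theta)\boldsymbol\theta$ then serves for all $\boldsymbol\theta$ near $\boldsymbol\theta_0$. Compactness of $\mathbb S^2$ and a rescaling give (2.3). ∎

- **IP2:** *For regular $V$, how small can $N$ directions make $\mathcal E(\Theta,\Lambda)$?*

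## 3. The exact ambiguity for IP1

Let $\Theta_V$ be the set of visible directions in $\Theta$. Its covering radius is

$$
\alpha:=\max_{\boldsymbol\xi\in\mathbb S^2}\ \min_{\boldsymbol\theta\in\pm\Theta_V}\angle(\boldsymbol\xi,\boldsymbol\theta),
$$

with $\alpha=\pi/2$ if $\Theta_V$ is empty.

**Theorem 3.1.** *If $\alpha\le\pi/4$, then $\mathcal E(\Theta,\infty)=\tan\alpha$. If $\alpha>\pi/4$, then $\mathcal E(\Theta,\infty)\ge1$.*

*Proof. Upper bound.* Let $\alpha\le\pi/4$ and $\boldsymbol\xi\in\mathbb S^2$. The convex hull of $\pm\Theta_V$ has support function at least $\cos\alpha$ on $\mathbb S^2$. Hence $\mathbf z=(\cos\alpha)\boldsymbol\xi$ is a convex combination $\sum a_j\boldsymbol\theta_j$ of points of $\pm\Theta_V$, and

$$
\sum a_j|\boldsymbol\theta_j-\mathbf z|^2=1-|\mathbf z|^2=\sin^2\alpha .
$$

By Lemma 2.1 and the Cauchy–Schwarz inequality,

$$
h_{D'}(\mathbf z)\le\sum a_jh_{D'}(\boldsymbol\theta_j)=\sum a_jh_D(\boldsymbol\theta_j)\le h_D(\mathbf z)+\sin\alpha .
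$$

Dividing by $\cos\alpha$ and exchanging $D$ and $D'$ gives $d_H(D,D')\le\tan\alpha$.

*Lower bound.* Choose coordinates in which the maximum defining $\alpha$ is attained at $\mathbf e_3$. Fix $0<\tau<1$ with $\arctan\tau<\alpha$, and fix $0<\sigma<1/2$. Put

$$
u(\mathbf x)=\tau\big(1-\sigma-\sqrt{|\mathbf x'|^2+\sigma^2}\big)-x_3,\qquad D'=B\cap\{u>0\},\qquad D=D'\cap\{x_3<0\}.
$$

These sets are convex, and $d_H(D,D')\ge\tau(1-2\sigma)$. The compact set $\Omega=\{u\ge0,\ x_3\ge0\}$ lies in $B$ and contains $D'\setminus D$. The angle between $-\nabla u$ and $\mathbf e_3$ is less than $\alpha$, so $\nabla u$ is never parallel to a vector of $\Theta_V$.

Let $X$ be the real linear span of $V$. The sets $\{t\mathbf v:1/j<t<j,\ \mathbf v\in V\}$, $j\ge2$, are open in $X$ and increase to a convex cone $\Gamma$. Every compact subset of $\Gamma$ lies in one of them. It thus suffices to find currents on $D$ and $D'$ that have the same data and take values in a compact subset of $\Gamma$. A common positive multiple of the two then lies in $\mathcal S(\infty)$.

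Choose $\mathbf v_0\in V$, and choose $\mathbf v_{\boldsymbol\theta}\in V\cap\mathbb C\boldsymbol\theta$ for each $\boldsymbol\theta\in\Theta\setminus\Theta_V$. Define

$$
\mathbf Q(\boldsymbol\xi)=\mathbf v_0\prod_{\boldsymbol\theta\in\Theta}|\boldsymbol\theta\times\boldsymbol\xi|^2+\sum_{\boldsymbol\theta\in\Theta\setminus\Theta_V}\mathbf v_{\boldsymbol\theta}\,|\boldsymbol\xi|^2\prod_{\boldsymbol\theta'\in\Theta\setminus\{\boldsymbol\theta\}}|\boldsymbol\theta'\times\boldsymbol\xi|^2 .
$$

This polynomial is homogeneous of degree $2N$ and has coefficients in $X$. It satisfies $\mathbf Q(\boldsymbol\theta)\in\mathbb C\boldsymbol\theta$ for $\boldsymbol\theta\in\Theta$. Moreover, $\mathbf Q(\boldsymbol\xi)\in\Gamma$ whenever $\boldsymbol\xi\ne0$ is not parallel to a vector of $\Theta_V$.

For $\kappa\ge1$, let $\Phi$ be the $2N$-fold primitive of $e^{\kappa t}1_{\{t>0\}}$ that vanishes for $t\le0$. Then $0\le\Phi^{(2N-j)}(t)\le\kappa^{-j}e^{\kappa t}$ for $0\le j\le2N$. Take a real $\chi\in C_c^\infty(B)$ equal to $1$ near $\Omega$, and set

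$$
\mathbf W=\mathbf Q(\partial)\big(\chi\,\Phi(u)\big).
$$

This field is bounded, takes values in $X$, vanishes almost everywhere outside $D'$, and satisfies (2.1). On $D'\setminus D$ the chain rule gives

$$
e^{-\kappa u}\,\mathbf W=\mathbf Q(\nabla u)+O(1/\kappa)
$$

uniformly. Since $\mathbf Q(\nabla u)$ maps $\Omega$ onto a compact subset of $\Gamma$, we can fix $\kappa$ so that $\mathbf W$ maps $D'\setminus D$ into a compact subset of $\Gamma$.

For large $T$, the currents $\mathbf J=T\mathbf v_01_D$ and $\mathbf J'=\mathbf J+\mathbf W$ now have the required properties. Finally let $\sigma\to0$ and $\tau\to\min\{1,\tan\alpha\}$. ∎

**Remark 3.2.**

- The upper bound uses only the strips. For unrestricted contrast and $\alpha\le\pi/4$, they therefore already give the smallest possible ambiguity, and directions that are not visible do not reduce it.
- Comparing the areas of $2N$ caps and of the sphere gives $\alpha\ge\sqrt{2/N}$. The sets $D$ and $D'$ above have the same strips in the directions of $\Theta_V$. A method that uses only these strips thus has worst-case error at least $cN^{-1/2}$, even for constant currents.

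## 4. Upper bound for IP2

We call $\Theta$ *generic* if no nonzero homogeneous polynomial of a degree $d$ with $(d+1)(d+2)/2\le N$ vanishes on $\Theta$. The number $(d+1)(d+2)/2$ is the dimension of the space of such polynomials. The generic $N$-tuples therefore form an open set whose complement lies in the zero set of a nontrivial analytic function. In particular, they are dense in $(\mathbb S^2)^N$ and have full measure.

Let $T_r$ be the Chebyshev polynomial of degree $r$. For $m\ge1$, define the polynomial $F_m$ by

$$
F_m(\cos\vartheta)=\frac{\sin m\vartheta}{m\sin\vartheta}.
$$

It has degree $m-1$ and the parity of $m-1$, and

$$
F_m(1)=1,\qquad F_m(t)\ge1\quad(t\ge1),\qquad |F_m(t)|\le\min\Big\{1,\frac1{m\sqrt{1-t^2}}\Big\}\quad(|t|<1). \tag{4.1}
$$

**Theorem 4.1.** *Let $V$ be regular and $\Theta$ generic.*

*(i) For all $\Lambda\ge2$, we have $\mathcal E(\Theta,\Lambda)\le C_V(\log\Lambda)^2/N$.*

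*(ii) If $\Lambda\to\infty$ and $\log\Lambda=o(N^{1/2})$, then $\mathcal E(\Theta,\Lambda)\le(1+o(1))(\log\Lambda)^2/(4N)$, uniformly in $\Theta$.*

*Proof.* Since $\mathcal E\le2$, we may assume that $N$ is large. Let $n\ge12$ be the largest integer with $(n+2)(n+3)/2\le N$. Then $n>\sqrt{2N}-4$.

Let $\mathbf J,\mathbf J'\in\mathcal S(\Lambda)$ have the same data. Differentiating (2.1) at $k=0$ gives

$$
\boldsymbol\theta\times\int(\boldsymbol\theta\cdot\mathbf x)^l\,\mathbf W(\mathbf x)\,d\mathbf x=0 \tag{4.2}
$$

for $\boldsymbol\theta\in\Theta$ and $l\ge0$. The left side is a homogeneous polynomial of degree $l+1$ in $\boldsymbol\theta$. As $\Theta$ is generic, (4.2) holds for all $\boldsymbol\theta\in\mathbb S^2$ when $l\le n$.

Take any $\boldsymbol\theta$ and $\mathbf e$ as in (2.3), and suppose that $\delta:=h_{D'}(\boldsymbol\theta)-h_D(\boldsymbol\theta)>0$. By symmetry and density it suffices to bound $\delta$. Put $s=\boldsymbol\theta\cdot\mathbf x-h_D(\boldsymbol\theta)$. Then $s\le0$ on $D$, and $-2\le s\le\delta$ on $D'$.

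For $0<\eta\le1/2$, define

$$
m=\Big\lfloor\frac{\eta n}{10}\Big\rfloor+1,\qquad r=\Big\lfloor\frac{(1-\eta)n-1}{2}\Big\rfloor,\qquad q(s)=s\,T_r(1+s)^2\,F_m(1+s/2)^{10}.
$$

The degree of $q$ is at most $n$, and $q(s)\le0$ for $s\le0$. Since $\mathbf e\cdot\boldsymbol\theta=0$, identity (4.2) yields

$$
\int_{D'}q(s)\operatorname{Re}(\mathbf e\cdot\mathbf J')\,d\mathbf x=\int_Dq(s)\operatorname{Re}(\mathbf e\cdot\mathbf J)\,d\mathbf x\le0 .
$$

Let $A(s)$ be the area of the section of $D'$ at level $s$. On $D'$ we have $\gamma\le\operatorname{Re}(\mathbf e\cdot\mathbf J')\le\Lambda$, so

$$
\gamma\int_0^\delta q(s)A(s)\,ds\le\Lambda\int_{-2}^0|q(s)|A(s)\,ds. \tag{4.3}
$$

The left side is positive. Hence $D'$ contains points with $s<0$, and $A(0)>0$.

By the Brunn–Minkowski inequality, $\sqrt A$ is concave on the interval where it is positive. Therefore $A(s)\ge A(0)(1-s/\delta)^2$ for $0\le s<\delta$, and the reverse inequality holds for $s\le0$. Inserting these bounds and (4.1) into (4.3), we find

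$$
\gamma\int_0^\delta s(\delta-s)^2\,T_r(1+s)^2\,ds\le\Lambda\int_0^2s(\delta+s)^2\min\Big\{1,\Big(\frac2{m^2s}\Big)^5\Big\}\,ds .
$$

Suppose that $\delta\ge m^{-2}$. The substitution $s=t/m^2$ bounds the right side by $C\Lambda\delta^2m^{-4}\le C\Lambda\delta^4$. Integration over $[(1-\eta)\delta,\delta]$ bounds the left side from below by $\frac16\gamma\eta^3\delta^4\,T_r(1+(1-\eta)\delta)^2$. Since $T_r(\cosh t)\ge e^{rt}/2$, we have shown that

$$
\delta\le m^{-2}\qquad\text{or}\qquad 2r\operatorname{arcosh}\big(1+(1-\eta)\delta\big)\le\log\frac{C\Lambda}{\gamma\eta^3}. \tag{4.4}
$$

Here $m\ge\eta n/10$ and $2r\ge(1-\eta)n-3$.

For (i), take $\eta=1/2$ and use $\operatorname{arcosh}(1+t)\ge\sqrt t$ for $0\le t\le1$.

For (ii), fix $\eta$. The first alternative in (4.4) gives $\delta=o((\log\Lambda)^2/N)$. The second forces $\delta\to0$. Since $\operatorname{arcosh}(1+t)\sim\sqrt{2t}$ as $t\to0$, it gives

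$$
\delta\le(1+o(1))\frac{(\log\Lambda)^2}{2(1-\eta)^3n^2}.
$$

As $n^2\sim2N$ and $\eta$ is arbitrary, (ii) follows. ∎

**Remark 4.2.**

- Generic directions can be chosen in an arbitrarily small aperture. The theorem concerns exact data and makes no claim about stability under noise.
- Convexity can be relaxed at the cost of a logarithm. Suppose only that the supports are open subsets of $B$, and that each occupies a volume at least $\kappa t^3$ of every ball of radius $t\le1$ centred in its closure. Then (4.3) still holds. Its left side is at least $\frac12\gamma\kappa\eta^3\delta^4\,T_r(1+(1-\eta)\delta)^2$, and its right side is at most $C\Lambda$. Treating $\delta\le1/N$ separately, we find that the convex hulls of the two supports are within $C_{V,\kappa}(\log(\Lambda N))^2/N$ for $\Lambda\ge2$.

## 5. Lower bound for IP2

By a *ghost* we mean a real, bounded, compactly supported function $g$ with $\widehat g(k\boldsymbol\theta)=0$ for all $k\in\mathbb R$ and $\boldsymbol\theta\in\Theta$. A standard way to obtain one is to apply $Q(\partial)$ to a compactly supported function, where $Q$ is a homogeneous polynomial that vanishes on $\Theta$; see [3, 5]. Our task is to control its sign and its size.

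### 5.1. Ghosts in a ball

Let $P_l$ be the Legendre polynomials. For a real homogeneous polynomial $Q$ of degree $n\ge1$, put

$$
Z_Q(\mathbf x)=\frac1{4\pi}\int_{\mathbb S^2}P_{n+1}'(\mathbf x\cdot\boldsymbol\theta)\,Q(\boldsymbol\theta)\,ds(\boldsymbol\theta),\qquad \|Q\|_1=\int_{\mathbb S^2}|Q|\,ds .
$$

The next lemma belongs to the classical theory of orthogonal polynomials on the ball [12, 13].

**Lemma 5.1.** *In the sense of distributions,*

$$
Q(\partial)(1-|\mathbf x|^2)_+^n=(-2)^nn!\,1_BZ_Q .
$$

*Moreover, $Z_Q=Q$ on $\mathbb S^2$, and $|Z_Q|\le Cn^2\|Q\|_1$ on $\overline B$.*

*Proof.* The function $(1-|\mathbf x|^2)_+^n$ lies in $W^{n,\infty}$. So the left side equals $(-2)^nn!\,1_BZ$ for a polynomial $Z$ of degree at most $n$, and $Z=Q$ on $\mathbb S^2$. Integration by parts shows that $Z$ is orthogonal in $L^2(B)$ to all polynomials of degree less than $n$.

The polynomial $Z_Q$ has the same orthogonality. Indeed, the integral of a polynomial of degree less than $n$ over the disc $B\cap\{\mathbf x\cdot\boldsymbol\theta=t\}$ is $1-t^2$ times a polynomial in $t$ of degree less than $n$. Every such product is orthogonal to $P_{n+1}'$ on $[-1,1]$.

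Next, $P_{n+1}'=\sum(2l+1)P_l$, summed over $l=n,n-2,\dots$. The restriction of $Q$ to $\mathbb S^2$ is a sum of spherical harmonics of these degrees. The addition theorem therefore gives $Z_Q=Q$ on $\mathbb S^2$.

It follows that $Z-Z_Q=(1-|\mathbf x|^2)Z_0$ for a polynomial $Z_0$ of degree less than $n$. This difference is orthogonal to $Z_0$, so $Z_0=0$. The last assertion follows from $|P_{n+1}'|\le(n+1)(n+2)/2$ on $[-1,1]$. ∎

Let $\sigma_r$ be the surface measure on $\partial B_r$. For a radial function $f(|\mathbf x|)$, polar coordinates give

$$
(f*\sigma_r)(\mathbf x)=\frac{2\pi r}{|\mathbf x|}\int_{||\mathbf x|-r|}^{|\mathbf x|+r}f(t)\,t\,dt. \tag{5.1}
$$

Likewise, for $r>1$, the measure $\sigma_1*\sigma_r$ has density $2\pi r/|\mathbf x|$ on the shell $r-1<|\mathbf x|<r+1$ and vanishes elsewhere.

**Lemma 5.2.** *The distribution $G=\partial_3(1_BZ_Q)$ is a measure. Its total variation measure $|G|$ satisfies*

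$$
\big\|\,|G|*\sigma_r\big\|_\infty\le Cn^2\|Q\|_1\qquad\text{for all }r\ge2 .
$$

*Proof.* We have $G=1_B\,\partial_3Z_Q-x_3Q\,\sigma_1$. The second term contributes at most $4\pi\max_{\mathbb S^2}|Q|$, which is at most $Cn^2\|Q\|_1$ by Lemma 5.1.

For the first term we use the estimate

$$
|P_{n+1}''(\pm\cos\vartheta)|\le Cn^4(1+n\vartheta)^{-5/2},\qquad 0\le\vartheta\le\pi/2 .
$$

This is [18, Theorem 7.32.2], applied to $P_{n+1}''=\frac14(n+2)(n+3)P_{n-1}^{(2,2)}$. If $\mathbf x\in B$ and $\mathbf x\cdot\boldsymbol\theta=\pm\cos\vartheta$, then $|\mathbf x\mp\boldsymbol\theta|\le\vartheta$. Hence, on $B$,

$$
|\partial_3Z_Q(\mathbf x)|\le Cn^4\sum_\pm\int_{\mathbb S^2}\frac{|Q(\boldsymbol\theta)|}{(1+n|\mathbf x\pm\boldsymbol\theta|)^{5/2}}\,ds(\boldsymbol\theta).
$$

Any sphere $\Sigma$ meets a ball of radius $t$ in an area of at most $4\pi t^2$. Summing over dyadic shells gives

$$
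\int_\Sigma(1+n|\mathbf x\pm\boldsymbol\theta|)^{-5/2}\,ds(\mathbf x)\le Cn^{-2}.
$$

Thus $\int_{\Sigma\cap B}|\partial_3Z_Q|\,ds\le Cn^2\|Q\|_1$ for every sphere $\Sigma$, as required. ∎

### 5.2. Building the edge of a large ball from unit balls

For $M\ge1$, the Bessel polynomial of degree $M$ is

$$
y_M(z)=\sum_{l=0}^M\frac{(M+l)!}{l!\,(M-l)!}\Big(\frac z2\Big)^l=\prod_{j=1}^M(1-p_jz).
$$

Its linear coefficient and the inequality $(M+l)!/(M-l)!\le(M(M+1))^l$ give

$$
\sum_jp_j=-\frac{M(M+1)}2,\qquad |y_M(z)|\le e^{M(M+1)|z|/2}. \tag{5.2}
$$

Sharper forms of the following bound are known [4]. We give a short proof by Hille's method of integrating the differential equation along a ray.

**Lemma 5.3.** *For all $j$, we have $|p_j|\le2M$.*

*Proof.* The $p_j$ are the zeros of $w(p)=e^{-p}y_M(1/p)$. Comparing coefficients shows that $w''=(1+M(M+1)p^{-2})w$.

Suppose that $|p_j|>2M$. By conjugation we may assume $\operatorname{Im}p_j\ge0$. On the ray $p=p_j+te^{i\pi/4}$, $t\ge0$, we then have $|p|^2\ge|p_j|^2/2>M(M+1)$. The function $f(t)=w(p)$ vanishes at $t=0$ and decays exponentially. Integration by parts gives

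$$
-\int_0^\infty|f'|^2\,dt=i\int_0^\infty\Big(1+\frac{M(M+1)}{p^2}\Big)|f|^2\,dt .
$$

The left side is real, while the right side has positive imaginary part. This is a contradiction. ∎

**Lemma 5.4.** *Let $M\ge32$ be an integer, let $M^{-2}\le\delta\le M^{-1}$, and let $R\ge\max\{4,M^2\delta\}$. Put $\phi(\mathbf x)=(1-|\mathbf x|^2)_+^{M-1}$. There is a real measure $\lambda$ on $[0,\delta]$ with total variation $\|\lambda\|\le Ce^{M\sqrt{2\delta}}$ such that*

$$
\nu:=\int_{[0,\delta]}\frac{R}{R-1-s}\,\sigma_{R-1-s}\,d\lambda(s)
$$

*satisfies*

$$
(\phi*\nu)(\mathbf x)=\frac{\pi}{MR^M}\,(R^2-|\mathbf x|^2)_+^M\qquad\text{for }|\mathbf x|>R-\delta. \tag{5.3}
$$

*Proof.* Define

$$
a(t)=t^M\Big(1-\frac t2\Big)^M,\qquad b(t)=t^M\Big(1-\frac t{2R}\Big)^M\Big(1-\frac tR\Big)\qquad\text{for }t>0,
$$

and let $a=b=0$ for $t\le0$. For $|\mathbf x|=R-t$ with $t<\delta$, formula (5.1) gives

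$$
(\phi*\nu)(\mathbf x)=\frac{2^M\pi R}{M(R-t)}\int a(t-s)\,d\lambda(s).
$$

So (5.3) is equivalent to the Volterra equation $a*\lambda=b$ on $(0,\delta)$.

For $t>0$, the function $(M+1)b$ is the derivative of $t^{M+1}(1-t/(2R))^{M+1}$. By the binomial theorem, the Laplace transforms of $a$ and $b$ are therefore

$$
M!\,p^{-M-1}y_M(-1/p)\qquad\text{and}\qquad M!\,p^{-M-1}y_{M+1}\big(-1/(Rp)\big).
$$

The quotient

$$
H(p)=\frac{y_{M+1}(-1/(Rp))}{y_M(-1/p)}
$$

is a real rational function with $H(\infty)=1$. By Lemma 5.3 its poles lie in $|p|\le2M$.

Put $p_*=M/\sqrt{2\delta}$, so that $p_*\ge4M$, and let

$$
\ell(s)=\frac1{2\pi i}\oint_{|p|=p_*}H(p)\,e^{ps}\,dp,\qquad s>0 .
$$

This function is real and has Laplace transform $H-1$. Hence $a+a*\ell=b$. We take for $\lambda$ the unit mass at $0$ plus $\ell(s)\,ds$ on $[0,\delta]$. It solves the Volterra equation, and

$$
\|\lambda\|\le1+e^{p_*\delta}\max_{|p|=p_*}|H(p)|,\qquad p_*\delta=\tfrac12M\sqrt{2\delta}. \tag{5.4}
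$$

It remains to estimate $H$ on $|p|=p_*$. For the numerator, (5.2) and $R\ge M^2\delta\ge1$ give

$$
\log\big|y_{M+1}(-1/(Rp))\big|\le\frac{M^2}{Rp_*}\le\frac{\sqrt2}{M\sqrt\delta}\le\sqrt2 .
$$

For the denominator, note that $|p_j/p|\le1/2$, and that $|\log(1+z)-z|\le|z|^2$ for $|z|\le1/2$. By (5.2) and Lemma 5.3,

$$
-\log|y_M(-1/p)|\le\frac{M(M+1)}{2p_*}+\frac{4M^3}{p_*^2}=\frac{M+1}2\sqrt{2\delta}+8M\delta\le\tfrac12M\sqrt{2\delta}+9 .
$$

Inserting both estimates into (5.4) proves the bound on $\|\lambda\|$. ∎

### 5.3. A ghost that is positive on a cap

**Proposition 5.5.** *For $0<\eta\le1$ there is $C_\eta\ge1$ with the following property. Let $\Theta$ be any set of $N$ directions, let $M\ge\max\{32,(1+\eta)\sqrt{2N}\}$ be an integer, and let $M^{-2}\le\delta\le M^{-1}$. Then there are nonempty open convex sets $D\subset D'$ and a ghost $g$ such that:*

*(a) $D'$ lies in a ball of radius $1+C_\eta M\delta$, and $d_H(D,D')\ge\delta$;*

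*(b) $g=0$ a.e. outside $D'$, and $g\ge1$ a.e. in $D'\setminus D$;*

*(c) $\|g\|_\infty\le C_\eta e^{M\sqrt{2\delta}}$.*

*Proof. Step 1: a peaked polynomial that vanishes on $\Theta$.* Let $d$ be the least nonnegative integer with $(d+1)(d+2)/2>N$. Then $d\le\sqrt{2N}$, and some real homogeneous polynomial $Y\ne0$ of degree $d$ vanishes on $\Theta$. Normalize $Y$ and choose coordinates so that

$$
\max_{\mathbb S^2}|Y|=Y(\mathbf e_3)=1 .
$$

Put $m=\lceil(M-d)/4\rceil$. Then $m\ge\eta M/8$, and $j:=M-1-d-4(m-1)\ge0$. Define

$$
Q(\boldsymbol\xi)=\xi_3^{\,j}\,Y(\boldsymbol\xi)\,\Big(|\boldsymbol\xi|^{m-1}F_m\big(\xi_3/|\boldsymbol\xi|\big)\Big)^4,\qquad \widetilde Q(\boldsymbol\xi)=\xi_3\,Q(\boldsymbol\xi).
$$

By the parity of $F_m$, these are homogeneous polynomials of degrees $M-1$ and $M$. Both vanish on $\Theta$, equal $1$ at $\mathbf e_3$, and have modulus at most $1$ on $\mathbb S^2$. By (4.1), their $L^1(\mathbb S^2)$ norms are at most $Cm^{-2}$.

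Write $G=\partial_3(1_BZ_Q)$ and $\widetilde Z=Z_{\widetilde Q}$. Lemmas 5.1 and 5.2 give a constant $C_1$, depending only on $\eta$, such that

$$
|\widetilde Z|\le C_1\ \text{ on }\overline B,\qquad \big\|\,|G|*\sigma_r\big\|_\infty\le C_1\ \text{ for }r\ge2. \tag{5.5}
$$

*Step 2: positivity near the pole.* Put $C_2=\max\{4C_1,80\}$. We claim that

$$
\widetilde Z(\mathbf x)\ge\frac12\qquad\text{if }\mathbf x\in B\text{ and }x_3>1-\frac1{C_2M^2}. \tag{5.6}
$$

Let $\hat{\mathbf x}=\mathbf x/|\mathbf x|$. Markov's inequality on the diameter through $\mathbf x$ gives

$$
|\widetilde Z(\mathbf x)-\widetilde Q(\hat{\mathbf x})|\le C_1M^2(1-|\mathbf x|)\le\tfrac14 .
$$

The angle $\vartheta$ between $\hat{\mathbf x}$ and $\mathbf e_3$ satisfies $2\vartheta^2/\pi^2\le1-\cos\vartheta\le1/(80M^2)$, so $\vartheta\le1/(4M)$. Bernstein's inequality on a great circle gives $|\widetilde Q(\hat{\mathbf x})-1|\le M\vartheta\le1/4$. This proves (5.6).

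*Step 3: the ghost and its support.* Put $R=C_2M^2\delta\ge80$, and take $\phi$, $\lambda$ and $\nu$ from Lemma 5.4. Let $\nu'$ be the restriction of $\nu$ to the cap

$$
\Omega=\{\mathbf z:\ |\mathbf z|\le R-1,\ z_3\ge R-1-\delta\}.
$$

Define

$$
g=-\frac1\pi\,G*\nu',\qquad D'=B+\Omega,\qquad D=D'\cap\{x_3<R-\delta\}.
$$

Every $\mathbf z\in\Omega$ satisfies $|\mathbf z-(R-1)\mathbf e_3|^2\le2R\delta=2C_2M^2\delta^2$. Also $h_{D'}(\mathbf e_3)=R$ and $h_D(\mathbf e_3)\le R-\delta$. This proves (a).

Since $|\nu'|\le2\int\sigma_{R-1-s}\,d|\lambda|(s)$, estimate (5.5) shows that $g$ is a bounded function with $\|g\|_\infty\le C_1\|\lambda\|$. This proves (c). The support of $g$ lies in $\overline B+\Omega=\overline{D'}$.

By Lemma 5.1,

$$
(-2)^{M-1}(M-1)!\;G*\nu'=\widetilde Q(\partial)(\phi*\nu'). \tag{5.7}
$$

Thus $\widehat g$ contains the factor $\widetilde Q$, and $g$ is a ghost.

*Step 4: the values on $D'\setminus D$.* Suppose that $x_3>R-\delta$. Every point of the support of $\nu$ within distance $1$ of $\mathbf x$ lies in $\Omega$. Hence $\phi*\nu'=\phi*\nu$ in this half-space, and (5.3) applies there. A dilation of Lemma 5.1 gives

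$$
\widetilde Q(\partial)(R^2-|\mathbf x|^2)_+^M=(-2)^MM!\,R^M\,1_{B_R}(\mathbf x)\,\widetilde Z(\mathbf x/R).
$$

Together with (5.3) and (5.7), this yields

$$
g(\mathbf x)=2\cdot1_{B_R}(\mathbf x)\,\widetilde Z(\mathbf x/R)\qquad\text{for a.e. }\mathbf x\text{ with }x_3>R-\delta .
$$

Finally, $D'\subset B_R$ and $\delta/R=1/(C_2M^2)$. So (5.6) gives $g\ge1$ almost everywhere in $D'\setminus D$, which completes (b). ∎

### 5.4. The resolution limit

**Theorem 5.6.** *There are absolute constants $c>0$ and $\Lambda_0\ge2$ such that the following hold for every $V$, regular or not, and every set $\Theta$ of $N$ directions.*

*(i) For all $\Lambda\ge\Lambda_0$, we have $\mathcal E(\Theta,\Lambda)\ge c\min\{N^{-1/2},(\log\Lambda)^2/N\}$.*

*(ii) If $\Lambda\to\infty$ and $\log\Lambda=o(N^{1/4})$, then $\mathcal E(\Theta,\Lambda)\ge(1-o(1))(\log\Lambda)^2/(4N)$, uniformly in $\Theta$.*

*Proof.* Let $\eta$ and $M$ be as in Proposition 5.5. Suppose that $L:=\log(\Lambda/(3C_\eta))\ge\sqrt2$, and apply the proposition with

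$$
\delta=\min\Big\{\frac{L^2}{2M^2},\ \frac1M\Big\}.
$$

Then $1\le\|g\|_\infty\le\Lambda/3$. Choose $\mathbf v\in V$ and put

$$
\mathbf J=(1+\|g\|_\infty)\,1_D\,\mathbf v,\qquad \mathbf J'=\mathbf J+g\,\mathbf v .
$$

These currents have supports $D$ and $D'$, amplitudes in $[1,\Lambda]$, and the same data. A translation and a dilation move both supports into $B$ and preserve (2.1). Therefore

$$
\mathcal E(\Theta,\Lambda)\ge\frac{\delta}{1+C_\eta M\delta}. \tag{5.8}
$$

For (i), take $\eta=1$ and $M=32\lceil\sqrt N\rceil$. Choose $\Lambda_0$ so large that $L\ge\frac12\log\Lambda\ge\sqrt2$ for $\Lambda\ge\Lambda_0$. Since $M\delta\le1$, the claim follows from (5.8).

For (ii), fix $\eta$ and take $M=\lceil(1+\eta)\sqrt{2N}\rceil$. The hypotheses force $N\to\infty$ and $L^2=o(M)$. So eventually $\delta=L^2/(2M^2)$, and $M\delta\to0$. Now (5.8) gives

$$
\mathcal E(\Theta,\Lambda)\ge(1-o(1))\frac{(\log\Lambda)^2}{4(1+\eta)^2N}.
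$$

Since $\eta$ is arbitrary, (ii) follows. ∎

We can now answer IP2.

**Theorem 5.7.** *Let $V$ be regular. Then (1.1) holds with constants that depend only on $V$, and for each $N$ one set of directions attains this order for all $\Lambda\ge\Lambda_0$. Moreover, (1.2) holds, and every generic set of directions attains its right side.*

*Proof.* The lower bounds are Theorem 5.6. The upper bound in (1.2) is Theorem 4.1(ii).

For the upper bound in (1.1), start from $N$ directions such that every point of $\mathbb S^2$ is within $CN^{-1/2}$ of one of them. Generic tuples of non-parallel directions form an open dense set, and visible directions are dense because $V$ is regular. After a small perturbation, the set is therefore generic, all its directions are visible, and $\alpha\le CN^{-1/2}$.

Theorem 4.1(i) now gives the bound $C_V(\log\Lambda)^2/N$. For large $N$, Theorem 3.1 gives $\mathcal E(\Theta,\Lambda)\le\tan\alpha\le CN^{-1/2}$. For the remaining $N$ we use $\mathcal E\le2$. ∎

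**Remark 5.8.** Two ranges are not settled by these results. We prove no lower bound for $\Lambda<\Lambda_0$, a range that includes constant currents. When $\log\Lambda$ is comparable to $N^{1/4}$, we obtain the order of the ambiguity but not its constant.

## 6. Examples

### 6.1. A nearly fixed linear polarization

Regularity cannot be dropped from Theorems 4.1 and 5.7. Let $0<\beta<1$, and suppose that $V$ contains all real vectors $(\mathbf w,1)$ with $|\mathbf w|\le\beta$. An open ball about $\mathbf e_3$ with a radius between $\beta$ and $1$ is an example. Put

$$
\psi(\mathbf x)=-\big(\beta-\beta|\mathbf x'|-|x_3|\big)_+,\qquad D'=\{\psi<0\},\qquad D=D'\cap\{x_3<0\}.
$$

Thus $D'\subset B$ is a double cone and $D$ is its lower half. The currents

$$
\mathbf J=2\,\mathbf e_3\,1_D,\qquad \mathbf J'=\mathbf J+\nabla\psi=\big(\beta\mathbf x'/|\mathbf x'|,\,1\big)\,1_{D'}
$$

belong to $\mathcal S(2)$. They differ by a gradient, so their far fields agree in every direction and at every frequency. Yet $d_H(D,D')=\beta$.

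Hence $\mathcal E(\Theta,2)\ge\beta$ for every $\Theta$. In contrast, the exactly known polarization $V=\{\mathbf e_3\}$ gives $\mathcal E(\Theta,2)\le C/N$ for generic $\Theta$.

### 6.2. Phaseless data with reference dipoles

The pairs of currents in Theorems 3.1 and 5.6 have identical complex far fields on $\Theta$. Their intensities therefore still agree after any known reference field is added. The lower bounds thus hold for phaseless data with any number of dipoles, strengths and polarizations.

Conversely, the phase retrieval scheme of [8, Section 4] recovers one tangential component of the far field from a magnetic dipole with three non-collinear complex strengths. Applied with both tangential dipole polarizations, it recovers the whole far field on $\Theta$. For these phaseless data, Theorems 3.1, 4.1 and 5.7 hold unchanged.

### 6.3. Acoustic sources and the Radon transform

Take $V=\{\mathbf p\}$ with $\mathbf p=(1,i,0)^{\rm T}$, so that $\mathbf J=f\mathbf p$ with $1\le f\le\Lambda$ on $D$. Every direction is visible, and the data are equivalent to the values $\widehat f(k\boldsymbol\theta)$ for $\boldsymbol\theta\in\Theta$. These are the far field data of the acoustic source $f$. They are also equivalent to the integrals of $f$ over all planes with a normal in $\Theta$.

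Theorems 3.1 and 5.7 therefore also give the resolution limit for convex supports in the three-dimensional acoustic source problem and for $N$ Radon projections.
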